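\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Polynomial-time reconstruction of an extensive number of memories\\ whose variances fluctuate across three or more cell types}
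\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldt, Krzakala, Zdeborov\'a and Brunel showed how to reconstruct a bounded number of memories from the noisy, rectified Hebbian weights of $N$ neurons, and asked whether a number proportional to $N$ is within reach. We prove that it is, for the same learning rule, if the network has at least three cell types and the variances of a memory within these types are random with a bounded joint density. For $P\le\alpha N$ patterns with bounded, conditionally independent entries, where $\alpha>0$ is a small constant, a polynomial-time algorithm finds all but $o(P)$ of the memories that lie a fixed margin above the single-memory PCA threshold. Each is found almost as accurately as PCA would find it if nothing else were stored. At extensive load the cell types need not be annotated. The algorithm tags two cell types with imaginary quaternion units and computes approximate null vectors. With only two cell types and Gaussian patterns, no estimator succeeds when $N/\log N\ll P\le N$. The case of identically distributed entries is not resolved here.
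\end{abstract}

\section*{Introduction}

If memories are stored in synaptic weights, a sufficiently detailed wiring diagram should allow us to read them. Goldt et al.~\cite{goldt} made this a precise inference problem for a noisy, rectified Hopfield network, and analysed it when the number $P$ of memories stays bounded as the number $N$ of neurons grows. An attractor network is useful, however, because it can hold a number of memories proportional to $N$~\cite{hopfield,ags}. In the simulations of~\cite{goldt}, reconstruction broke down between $P\approx N^{0.5}$ and $P\approx N^{0.7}$, and the extensive regime was left open.

The obstacle is a symmetry. If the patterns are the columns of $X$, the weights depend only on $XX^\top$, which does not change when the patterns are mixed by a rotation. Later work has made the difficulty clearer. The rank-one formula for the mutual information extends to slowly growing rank~\cite{bkr}. At extensive rank, spectral methods estimate $XX^\top$ but not its factors~\cite{bun}. The decimation scheme of Camilli and M\'ezard~\cite{cm} targets the factors but needs exponential time, and Barbier et al.~\cite{bcko} give evidence that factorisation with i.i.d.\ entries is algorithmically hard. Undoing the rotation is a form of independent component analysis (ICA) with $N$ samples in dimension $P$, where the known computational barrier is $N\asymp P^2$~\cite{auddy}.

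Here we use a feature that these models leave out. Circuits contain several cell types, and there is no reason for every memory to recruit them in the same proportions. We show that arbitrarily small fluctuations of this kind, across three or more types, make a positive load $P/N$ readable in polynomial time.

Changing variances are a classical aid to source separation~\cite{matsuoka,pham}. The closest work is that of Bi et al.~\cite{bi}, who show that variance changes across environments can lower the sample complexity of ICA from quadratic to linear. That statistical principle is therefore not ours. Their bounds concern independent observations with a common mixing matrix. A connectome instead provides one Gram matrix, which has been rectified, carries noise comparable to the signal in operator norm, and may come without labels. Guarantees for joint diagonalisation such as~\cite{he} need far smaller noise. Our contribution is an efficient algorithm for this setting, with a proof that it works up to the noise level at which PCA loses a \emph{single} memory.

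\subsection*{The task: Reconstructing many memories from a network with cell types}

\subsubsection*{The network model}

The neurons are divided into a fixed number $d$ of types $I_1,\dots,I_d$, with proportions $\pi_a=|I_a|/N$ bounded away from zero. We write $a(i)$ for the type of neuron $i$. Memories $\mu=1,\dots,P$ are drawn independently in two steps.
\begin{enumerate}
\item A \emph{signature} $s_\mu\in[s_-,s_+]^d$, with $s_->0$, is drawn from a fixed law with a bounded density on $\R^d$.
\item Given $s_\mu$, the entries of the pattern $x_\mu\in\R^N$ are independent, centred and bounded by a fixed constant. The law of $x_{\mu i}$ depends only on $s_\mu$ and $a(i)$, and has variance $s_{\mu,a(i)}$.
\end{enumerate}
The \emph{strength} of a memory is $\theta_\mu=\theta(s_\mu)$, where $\theta(s)=\sum_a\pi_as_a$. Each prior of~\cite{goldt} has a version of this form. One can take binary entries $\pm\sqrt{s}$ with a fluctuating gain. One can also take sparse patterns ($s=\rho$) or patterns with low coding level ($s=\rho(1-\rho)$), with a level $\rho$ that depends on the memory and the type. The signatures may be confined to an arbitrarily small cube.

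\subsubsection*{The learning rule}

We keep the rectified Hopfield rule of~\cite{goldt}:
\begin{equation}\label{eq:J}
W=\frac1{\sqrt N}\sum_{\mu=1}^Px_\mu x_\mu^\top,\qquad U=W+\zeta,\qquad J_{ij}=\max(0,U_{ij}-\tau)\quad(i\ne j).
\end{equation}
Here $\tau\ge0$, and $\zeta$ is symmetric with independent $\mathcal N(0,\sigma^2)$ entries above the diagonal, $\sigma>0$. We observe $J$ and know the fixed constants of the model. We do not know $P$ or the signatures.

The effective noise $\Delta$ of~\cite{goldt} is given by $1/\Delta=\EE S(\zeta_{12})^2$. The Fisher score $S(y)$ equals $y/\sigma^2$ for $y>\tau$ and $\EE[\zeta_{12}\mid\zeta_{12}\le\tau]/\sigma^2$ otherwise. For all three priors, the critical noise found there is $\Delta_c=\theta^2$, with $\theta$ the variance of the prior.

\subsection*{Why three cell types?}

The following heuristic guides the proofs. Rotating patterns $\mu$ and $\nu$ into each other leaves $W$ unchanged, but it disturbs their variances. This pins the angle to within about $(N|s_\mu-s_\nu|^2)^{-1/2}$. The share of memory $\mu$ that leaks into the others is then about
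\[
\frac1N\sum_{\nu\ne\mu}\frac1{|s_\mu-s_\nu|^2}\approx\frac PN\int_{|s|\le1}\frac{\mathrm d^ds}{|s|^2},
\]
and the integral converges exactly when $d\ge3$. An algorithm must therefore resolve three coordinates of the signature at once. A real eigenvalue resolves one coordinate and a complex eigenvalue resolves two. This is why we use quaternions.

\section*{Results}

\subsection*{A quaternion algorithm for pattern reconstruction}

Call a smooth function $\phi$ \emph{admissible} if $\phi'$ has compact support in $(\tau,\infty)$, $\EE\phi(\zeta_{12})=0$ and $\EE\phi'(\zeta_{12})=1$. Put $\Delta_\phi=\EE\phi(\zeta_{12})^2$. Gaussian integration by parts gives $\EE\phi'=\EE[\phi S]$. Approximating $\Delta S$ in $L^2$ therefore makes $\Delta_\phi$ as close to $\Delta$ as we wish.

Write $f[M]$ for the matrix with entries $f(M_{ij})$ off the diagonal and zeros on it. The matrices $\phi[U]$ and $\phi'[U]$ are observable, since $U_{ij}$ can be replaced by $J_{ij}+\tau$ in both. Let $\Pi_a$ be the coordinate projection on $I_a$. Let $Q_a$ project on the vectors supported in $I_a$ whose entries sum to zero, and let $Q=\sum_aQ_a$.

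Fix $\theta_*>\sqrt{\Delta_\phi}$ and let $g(z)=(z-\sqrt{z^2-4\Delta_\phi})/(2\Delta_\phi)$. Choose $2\sqrt{\Delta_\phi}<z_-<z_+$ with $\theta_*g(z_-)>1>s_+g(z_+)$. Let $\qi,\qj,\qk$ be the quaternion units and $\V=\R+\R\qi+\R\qj$. For $\delta>0$, define the box
\[
\mathcal B=\{w=z+\delta\beta:\ z\in[z_-,z_+],\ \beta=\beta_1\qi+\beta_2\qj,\ \beta_1,\beta_2\in[-1,2]\}\subset\V .
\]
Let $\mathcal W\subset\mathcal B$ be an $N^{-1/2}$-net with $O(N^{3/2})$ points, and put $\eta=N^{-1/2}\log^3N$. Given an accuracy $\eps$, the algorithm has four steps.
\begin{enumerate}
\item Let $\hat c_{ab}$ be the average of $\phi'(U_{ij})$ over $i\in I_a$, $j\in I_b$, $i\ne j$, raised to $1/2$ if it is smaller. Form
\[
A=\frac1{\sqrt N}\sum_{a,b}\hat c_{ab}^{-1}\,Q_a\,\phi[U]\,Q_b .
\]
\item For each $w\in\mathcal W$, compute the least singular value of the quaternion matrix
\begin{equation}\label{eq:L}
L(w)=wI-\delta E-A,\qquad E=\qi\,\Pi_1+\qj\,\Pi_2 .
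\end{equation}
Accept $w$ if this value is at most $\eta$.
\item For each accepted $w$, take a unit quaternion vector $v$ with $\|L(w)v\|\le\eta$. Normalise the longest of its four real components, and call the result a candidate.
\item Return a maximal set of candidates whose mutual distances, up to sign, exceed $2\eps$.
\end{enumerate}
The cost is dominated by $O(N^{3/2})$ singular value decompositions of size $N$.

Encoding several matrices with anticommuting units is the idea behind the Clifford pseudospectrum~\cite{loring}. The stability that we prove is analogous to that of a three-dimensional Dirac point under weak disorder~\cite{fradkin}.

\subsection*{Reconstructing an extensive number of patterns}

We compare the output with what could be learnt if only one memory were stored. Put
\[
y_\mu=\frac{Qx_\mu}{\sqrt N},\qquad B=\frac{Q\,\phi[\zeta]\,Q}{\sqrt N},\qquad A^\circ_\mu=B+y_\mu y_\mu^\top .
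\]
Up to $O(N^{-1/2})$ in operator norm, $A_\mu^\circ$ is the matrix that Step~1 would produce from a network with the same noise storing $x_\mu$ alone (Lemma~\ref{lem:A}). Let $u_\mu$ be its leading unit eigenvector.

\begin{theorem}\label{thm:main}
Consider the model above with $d\ge3$. Fix an admissible $\phi$, a number $\theta_*>\sqrt{\Delta_\phi}$ and $\eps\in(0,1)$. There are $\delta,\alpha>0$ such that, for $1\le P\le\alpha N$, the list computed from $J$ and the cell types has the following properties with probability tending to one.
\begin{enumerate}
\item[(i)] All but at most $N^{-1/3}P$ of its entries can be assigned to distinct memories $\mu$, each entry being within $\eps$ of $\pm u_\mu$.
\item[(ii)] For all but at most $N^{-1/3}P$ of the memories with $\theta_\mu\ge\theta_*$, some entry $\hat v$ is within $3\eps$ of $\pm u_\mu$, and
\[
\frac{|\langle\hat v,x_\mu\rangle|}{\|x_\mu\|}\ \ge\ \sqrt{1-\frac{\Delta_\phi}{\theta_\mu^2}}-4\eps .
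\]
\end{enumerate}
The same holds for conditionally Gaussian patterns if $U$ is observed without rectification and $\phi(y)=y$.
\end{theorem}

Since $\Delta_\phi$ can be taken close to $\Delta$, any $\theta_*$ with $\Delta<\theta_*^2$ is allowed. In particular, take any of the three priors of~\cite{goldt} at any noise level $\Delta<\Delta_c$. After an arbitrarily small fluctuation of the variances across three types, all but $o(N)$ of $\alpha N$ memories can be reconstructed.

\subsection*{Unknown cell types}

At extensive load, the cross-talk between memories reveals the types.

\begin{theorem}\label{thm:types}
In the model above, suppose that $\alpha'N\le P\le N$ for a fixed $\alpha'>0$. A polynomial-time algorithm recovers the partition $\{I_1,\dots,I_d\}$ exactly from $J$, with probability tending to one.
\end{theorem}

Theorem~\ref{thm:main} holds simultaneously for the finitely many ways of choosing the two tagged types. For $\alpha'N\le P\le\alpha N$, the only data needed are therefore the weights $J$.

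\subsection*{Refinement by message passing}

Goldt et al.\ improve on PCA by approximate message passing, which uses the prior~\cite{lkz}. A fixed number of such steps behaves at small extensive load as it does with one memory. Consider an iteration
\begin{equation}\label{eq:amp}
b^{k+1}=Mf_k(b^0,\dots,b^k)+h_k(b^0,\dots,b^k),
\end{equation}
where $f_k,h_k$ are fixed Lipschitz functions that act coordinatewise and may depend on the type. This includes message passing with deterministic Onsager coefficients.

\begin{corollary}\label{cor:amp}
In Theorem~\ref{thm:main}(ii), choose the sign of $u_\mu$ so that $\|\hat v-u_\mu\|\le3\eps$. Let $b^k$ be the iterates with $M=A$ and $b^0=\sqrt N\hat v$. Let $b_\circ^k$ be those with $M=A_\mu^\circ$ and $b^0_\circ=\sqrt Nu_\mu$. For each fixed $k$, with probability tending to one,
\[
N^{-1/2}\|b^k-b^k_\circ\|\le C_k\eps
\]
for all these memories. The constant $C_k$ does not depend on $\eps$.
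\end{corollary}

\subsection*{Two cell types are not enough for Gaussian patterns}

\begin{theorem}\label{thm:two}
Let $d\le2$ and $P\le N$. Fix arbitrary signatures in $[s_-,s_+]^d$, and let the patterns have independent centred Gaussian entries with these variances. Let $v_1,\dots,v_K$, with $K\le N^{D}$ for a fixed $D$, be unit vectors computed in any way from the noiseless matrix $W$, the types, the signatures and independent randomness. Then
\[
\frac1P\sum_{\mu=1}^P\Big(\EE\max_{k\le K}\frac{|\langle v_k,x_\mu\rangle|}{\sqrt N}\Big)^2\le\frac{CN}{P\log N}.
\]
\end{theorem}

Thus, for Gaussian patterns without rectification, three types are both necessary and sufficient for reconstruction at extensive load. We include this converse to show that the hypothesis $d\ge3$ is needed. It is a counterpart of the dependence on the number of environments in~\cite{bi}, and its proof adapts the argument of Mermin and Wagner~\cite{mw}.

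\section*{Discussion}

The extensive regime of the rectified Hopfield model is accessible once memories differ in how they recruit three cell types. The algorithm uses only their variances, and at small load its accuracy is close to that of the single-memory problem. Several limitations remain.

\paragraph{Identically distributed patterns} Our results do not cover the case in which all signatures coincide. The evidence in~\cite{bcko,auddy} suggests that this case is hard. Theorem~\ref{thm:main} shows that any such hardness is fragile, although the load that we can handle shrinks with the size of the fluctuations.

\paragraph{The value of the load} The constant $\alpha$ depends on $\eps$, on the margin $\theta_*^2-\Delta_\phi$ and on the law of the signatures. We have not optimised it, and we do not claim that it reaches the retrieval capacity. The logarithmic factors in the proof are large, so the theorem makes no prediction for networks of moderate size.

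\paragraph{Fewer cell types} Theorem~\ref{thm:two} concerns Gaussian patterns. Discrete patterns carry further information in their higher moments. We do not know whether an efficient algorithm can exploit it at extensive load with two types.

\section*{Methods}

We first show that deleting a memory changes $A$ by a rank-one matrix, up to $O(N^{-1/2})$. We then show that $L(w)$ is nearly singular only when $w$ resonates with some signature. Finally, each strong memory has a resonance, and two memories rarely share one. The doubling of the matrix and the induction on scales below are standard devices from the study of local laws~\cite{bc,bk}.

\subsection*{Conventions and standard estimates}

We choose $\delta$ small, then $\alpha$ small, and then let $N\to\infty$. Constants $C_0,c_0$ depend on the model, on $\theta_*$ and on the fixed functions such as $\phi$. Constants $C,c$ may also depend on $\delta$. None depends on $\alpha$ or $N$. Put
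\[
\gamma=\sqrt{\alpha\log(e/\alpha)},\qquad\lambda=\log^3N,\qquad\eta=\frac{\lambda}{\sqrt N},\qquad r=\frac{\lambda^5}{\sqrt N},\qquad T=\frac{\sqrt N}{\lambda^2}=\frac1{\lambda\eta}.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$, uniformly in $P\le\alpha N$. We condition on the signatures, except when we explicitly use their density. A superscript $(\nu)$ refers to the network with the same noise and with memory $\nu$ deleted.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms. Their usual inequalities hold for quaternion matrices, by the standard complex representation. The trace is the sum of the diagonal entries. We use five known estimates.

\begin{itemize}
\item[(E1)] An $n\times p$ matrix with independent, centred, uniformly sub-Gaussian entries has norm at most $C_0(\sqrt n+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$~\cite{vershynin}.
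\item[(E2)] A convex $\ell$-Lipschitz function of independent, uniformly bounded variables is sub-Gaussian about its mean, with constant $C_0\ell$~\cite{talagrand}.
\item[(E3)] A symmetric $N\times N$ matrix $\Xi$ with independent, centred, uniformly bounded entries satisfies $\|\Xi\|\le C_0\max_i(\sum_j\EE\Xi_{ij}^2)^{1/2}+t$ with probability at least $1-Ne^{-c_0t^2}$~\cite{bvh}.
\item[(E4)] Let $R=(z-B)^{-1}$. W.o.p.\ $\|B\|\le2\sqrt{\Delta_\phi}+o(1)$ and, uniformly on $[z_-,z_+]$,
\[
N^{-1}\Tr\Pi_aR=\pi_ag(z)+o(1),\qquad N^{-1}\Tr\Pi_aR^2=-\pi_ag'(z)+o(1).
\]
This is the semicircle law for diagonal resolvent entries~\cite{bk}. The projection $Q$ causes a change of bounded rank and does not increase the norm.
\item[(E5)] Put $S_s=\sum_as_a\Pi_a$. If $M$ is independent of $x_\nu$, then w.o.p.
\[
\Big|y_\nu^\top My_\nu-\frac{\Tr S_{s_\nu}M}N\Big|\le\frac{C_0\log^2N}N\|M\|_F,\qquad
\|My_\nu\|^2\le\frac{C_0}N\big(\|M\|_F^2+\log^2N\,\|M\|^2\big).
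\]
This is the Hanson--Wright inequality~\cite{rv}, applied to real components. In the first bound, the projection $Q$ contributes $O(\|M\|/N)$.
\end{itemize}

\subsection*{Linearising the learning rule}

\begin{lemma}\label{lem:kernel}
Let $\alpha\le1$, and let $f$ be smooth with $f'$ of compact support. W.o.p.
\[
\big\|f[U]-\EE f[U]-(f[\zeta]-\EE f[\zeta])-\EE f'(\zeta_{12})\,W\big\|\le C_0\gamma\sqrt N .
\]
In particular, $\|f[U]-\EE f[U]\|\le C_0\sqrt N$.
\end{lemma}

\begin{proof}
Let $X$ be the $N\times P$ matrix of patterns, with rows $\xi_i$, and let $X_I$ consist of the rows in $I$. By (E1) and a union bound, with probability $1-O(e^{-\alpha N})$,
\begin{equation}\label{eq:X}
\|X\|\le C_0\sqrt N,\qquad\max_{|I|\le\lceil\alpha N\rceil}\|X_I\|\le C_0\gamma\sqrt N .
\end{equation}
The diagonal of $W$ has norm at most $C_0\alpha\sqrt N$ and can be ignored. Put $\psi(x)=\EE f(x+\zeta_{12})$ and write
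\[
f(U_{ij})-f(\zeta_{ij})=\psi(W_{ij})-\psi(0)+\Xi_{ij}.
\]
Given $X$, the $\Xi_{ij}$ are independent, centred and bounded, with variance at most $C_0W_{ij}^2$. Since $\sum_jW_{ij}^2\le\|X\|^2|\xi_i|^2/N\le C_0P$, estimate (E3) gives $\|\Xi\|\le C_0\sqrt{\alpha N}$ w.o.p.

The function $\psi''$ is bounded and integrable. Integrating its positive and negative parts twice, we write $\psi(x)-\psi(0)-\psi'(0)x$ as a difference of two convex functions $\varrho$. Each satisfies $\varrho(0)=0$, $0\le\varrho''\le C_0$ and $|\varrho'(x)|\le C_0\min(1,|x|)$. It remains to prove that $Z=\varrho[W]-\EE\varrho[W]$ has norm at most $C_0\gamma\sqrt N$. We use concentration of the rows, in the spirit of~\cite{llc}.

Fix $I\subset\{1,\dots,N\}$. Condition on $X_{I^c}$, assumed to satisfy \eqref{eq:X}. For a unit vector $v\ge0$, the function
\[
F_v(\xi)=\sum_{j\notin I}v_j\,\varrho(\xi\cdot\xi_j/\sqrt N)
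\]
is convex on the cube in which the rows take their values. Its gradient is $N^{-1/2}X_{I^c}^\top Dv$, where $D$ is diagonal, $|D_{jj}|\le C_0$ and $\sum_jD_{jj}^2\le C_0\alpha N$. A constant multiple of $D^2$ is thus a convex combination of coordinate projections of rank at most $\lceil\alpha N\rceil$. By \eqref{eq:X}, $\|X_{I^c}^\top D^2X_{I^c}\|\le C_0\gamma^2N$. Hence $F_v$ is $C_0\gamma$-Lipschitz.

Split a general unit vector $v$ into its positive and negative parts. By (E2) and independence of the rows, $\sum_{i\in I}u_i(F_v(\xi_i)-\EE F_v(\xi_i))$ is sub-Gaussian with constant $C_0\gamma$ for all unit $u,v$. Take a union bound over $1/4$-nets. The $I\times I^c$ block of $\varrho[W]$ is then within $C_0\gamma\sqrt N$ of its conditional mean, with probability $1-O(e^{-N})$.

That mean has entries $h_{a(i)}(\xi_j)$, where $h_a(\xi)=\EE\varrho(\xi_i\cdot\xi/\sqrt N)$ for $i\in I_a$. Since $x_{\mu i}$ is centred and $\varrho'$ is Lipschitz,
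\begin{equation}\label{eq:h}
|\partial_\mu h_a(\xi)|=N^{-1/2}\big|\EE[x_{\mu i}\,\varrho'(\xi_i\cdot\xi/\sqrt N)]\big|\le C_0/N .
\end{equation}
By bounded differences, the variables $h_a(\xi_j)-\EE h_a(\xi_j)$ are sub-Gaussian with constant $C_0\sqrt{\alpha/N}$. They are independent in $j$, so their squares sum to at most $C_0\alpha$ with probability $1-O(e^{-N})$. The conditional mean is then within $C_0\sqrt{\alpha N}$ of the mean in Frobenius norm.

We have shown that $\|Z_{I,I^c}\|\le C_0\gamma\sqrt N$ with probability $1-O(e^{-\alpha N})$, for each $I$. If $I$ is a uniformly random subset, then $Z=4\EE_IZ_{I,I^c}$, and always $\|Z_{I,I^c}\|\le C_0N^2$. Markov's inequality applied to $\EE_I(\|Z_{I,I^c}\|-C_0\gamma\sqrt N)_+$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:A}
W.o.p., for every $\nu$,
\[
\Big\|A-B-\sum_\mu y_\mu y_\mu^\top\Big\|\le C_0\gamma,\qquad\big\|A-A^{(\nu)}-y_\nu y_\nu^\top\big\|\le\frac{C_0}{\sqrt N}.
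\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kernel} to $\phi'$. It shows that $\hat c_{ab}$ is within $C_0N^{-1/2}$ of $\EE\phi'(U_{ij})=1+O(\sqrt\alpha)$, and that
\begin{equation}\label{eq:c}
\big\|\phi'[U]-(\hat c_{a(i)a(j)})_{ij}\big\|\le C_0\sqrt N .
\end{equation}
The matrix $\EE\phi[U]$ is constant on blocks apart from its diagonal, so $\|Q\,\EE\phi[U]\,Q\|\le C_0$. Lemma~\ref{lem:kernel} for $\phi$ now gives the first bound.

For the second bound, note that $|\hat c_{ab}-\hat c^{(\nu)}_{ab}|\le C_0N^{-1/2}$. Using $\hat c$ in place of $\hat c^{(\nu)}$ therefore changes $A^{(\nu)}$ by $O(N^{-1/2})$. Let $D=\diag(x_\nu)$. By Taylor's formula, $\phi[U]-\phi[U^{(\nu)}]$ differs from $N^{-1/2}D\phi'[U]D$ by entries of size $O(1/N)$. With \eqref{eq:c}, this gives
\[
\Big\|\phi[U]-\phi[U^{(\nu)}]-N^{-1/2}\sum_{a,b}\hat c_{ab}\Pi_ax_\nu x_\nu^\top\Pi_b\Big\|\le C_0 .
\]
Inserting this in the definition of $A$ proves the claim.
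\end{proof}

For Gaussian patterns without rectification, the two errors in Lemma~\ref{lem:A} come only from the missing diagonal. They are at most $\max_i|\xi_i|^2/N$ and $\max_ix_{\nu i}^2/N$, so the lemma still holds. The rest of the proof of Theorem~\ref{thm:main} uses only sub-Gaussian tails and covers both cases.

\subsection*{The resolvent without memories}

Put $G_0=(w-\delta E-B)^{-1}$. Define a linear map $m^0$ on $\R^d$ by $m^0(s)=N^{-1}\Tr S_sG_0$.

The map $q\mapsto\qk\bar q\qk^{-1}$ reverses products, and its fixed set is $\V$. Applying it entrywise and transposing defines an operation $M\mapsto M^\sharp$ with $(MM')^\sharp=M'^\sharp M^\sharp$. Symmetric matrices with entries in $\V$ are fixed by $\sharp$, and so are their inverses. If $M^\sharp=M$, then $y^\top My\in\V$ for real $y$. In particular, $m^0$ takes values in $\V$.

\begin{lemma}\label{lem:free}
For small $\delta$, w.o.p.\ the following hold for all $w\in\mathcal B$.
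\begin{enumerate}
\item[(a)] $\|G_0\|\le C_0$, and the three singular values of $m^0$ lie in $[c_0\delta,C_0]$.
\item[(b)] Let $s\in[s_-,s_+]^d$ with $\theta(s)\ge\theta_*$. Each of the three coordinates of $1-m^0(s)$ is at most $-c_0\delta$ on the corresponding lower face of $\mathcal B$, and at least $c_0\delta$ on the upper face.
\end{enumerate}
\end{lemma}

\begin{proof}
By (E4), $c_0I\preceq R\preceq C_0I$, and so $G_0=R-\delta R(\beta-E)R+O(\delta^2)$. Put $k_b(s)=N^{-1}\Tr(S_sR\Pi_bR)$. Then $\sum_bk_b(s)=\theta(s)|g'(z)|+o(|s|)$, and
\begin{equation}\label{eq:m0}
m^0(s)=\theta(s)g(z)+\delta\big[k_1(s)\qi+k_2(s)\qj-\theta(s)|g'(z)|\beta\big]+O(\delta^2|s|).
\end{equation}
On the three-dimensional subspace $s_3=\dots=s_d$, we have
\[
c_0|s|^2\le\frac{\Tr(S_sRS_sR)}N=(s_1-s_3)k_1(s)+(s_2-s_3)k_2(s)+s_3\theta(s)|g'(z)|+o(|s|^2).
\]
Thus $|s|\le C_0(|\theta(s)|+|k_1(s)|+|k_2(s)|)$ on this subspace, and \eqref{eq:m0} gives $|m^0(s)|\ge c_0\delta|s|$ there. This proves (a).

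In (b), the claim for the real coordinate follows from the choice of $z_\pm$. The imaginary coordinates are $\delta[\theta(s)|g'|\beta_b-k_b(s)]+O(\delta^2)$ for $b=1,2$. For $s\ge0$ all the $k_b(s)$ are non-negative, so $0\le k_b(s)\le\theta(s)|g'|+o(1)$. Setting $\beta_b=-1$ and $\beta_b=2$ gives the claim.
\end{proof}

With the constants of part (a), let $\cM$ be the set of linear maps $\R^d\to\V$ whose three singular values lie in $[c_0\delta/2,2C_0]$. The next lemma is where dimension three is used.

\begin{lemma}\label{lem:crowd}
For fixed $m\in\cM$ and $t>0$, we have $\PP(|1-m(s_\nu)|\le t)\le Ct^3$. W.o.p.\ over the signatures,
\begin{equation}\label{eq:crowd}
\sup_{m\in\cM}\ \frac1N\sum_\nu\frac1{(|1-m(s_\nu)|+\eta)^2}\le C\alpha .
\end{equation}
\end{lemma}

\begin{proof}
The vector $m(s_\nu)$ has a bounded density on $\V$, which gives the first claim. Since $|q|^{-2}$ is locally integrable on $\V$, the normalised sum has mean at most $C\alpha$ for fixed $m$. Its terms are independent and at most $1/(N\eta^2)=\lambda^{-2}$. By Chernoff's bound, it exceeds $C'\alpha$ with probability at most $e^{-\alpha\lambda^2}$. Moving $m$ by $\eta$ changes each term by a bounded factor, so a union bound over an $\eta$-net of $\cM$ finishes the proof.
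\end{proof}

We assume from now on that the signatures satisfy \eqref{eq:crowd}.

\subsection*{The resolvent with an extensive number of memories}

For $L=L(w)$ and $t>0$, put $H=(L^*L+t^2)^{-1}$, $H'=(LL^*+t^2)^{-1}$ and $G=HL^*=L^*H'$. Define
\[
\cL=\begin{pmatrix}L&-t\\t&L^*\end{pmatrix},\qquad
\cG=\cL^{-1}=\begin{pmatrix}G&tH\\-tH'&G^*\end{pmatrix},\qquad
\cY_\nu=\begin{pmatrix}y_\nu&0\\0&y_\nu\end{pmatrix}.
\]
Then $\cG^*\cG=\diag(H',H)$ and $\cG\cG^*=\diag(H,H')$. In particular,
\begin{equation}\label{eq:sym}
\|\cG\|=(\sigma_{\min}(L)^2+t^2)^{-1/2},\qquad\|\cG\cY_\nu\|_F^2=\|\cY_\nu^\top\cG\|_F^2=y_\nu^\top(H+H')y_\nu .
\end{equation}
Moreover $H^\sharp=H'$ and $G^\sharp=G$. For real $y$, it follows that $y^\top Hy=y^\top H'y$ and $y^\top Gy\in\V$.

To shorten formulae, $L_\nu,H_\nu,G_\nu,\cL_\nu,\cG_\nu$ denote the matrices built from $A^{(\nu)}$. Let $\cY=(\cY_1,\dots,\cY_P)$, which has norm at most $C_0$ w.o.p. Put
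\begin{gather*}
m(s)=N^{-1}\Tr S_sG,\qquad\Lambda=N^{-1}\|\cG\cY\|_F^2,\qquad D_\nu=|1-m(s_\nu)|+t,\\
q_\nu=1-y_\nu^\top G_\nu y_\nu\in\V,\qquad\tG_\nu=(\cL_\nu-\cY_\nu\cY_\nu^\top)^{-1}.
\end{gather*}
The matrix $\tG_\nu$ has the same block form as $\cG$, so its norm is at most $1/t$. By Lemma~\ref{lem:A},
\begin{equation}\label{eq:pert}
\cG-\tG_\nu=\cG\mathcal R_\nu\tG_\nu=\tG_\nu\mathcal R_\nu\cG,\qquad\|\mathcal R_\nu\|\le C_0N^{-1/2}.
\end{equation}
With $\cG_0=\diag(G_0,G_0^*)$, the same lemma gives
\begin{equation}\label{eq:res}
\cG=\cG_0+\cG(\cY\cY^\top-\mathcal E)\cG_0,\qquad\|\mathcal E\|\le C_0\gamma+t .
\end{equation}

\begin{proposition}\label{prop:frob}
Let $\alpha$ be small and $t=\eta$. W.o.p., for all $w\in\mathcal B$ and all $\nu$,
\begin{gather}
\Lambda\le C\alpha,\qquad\|\cG\|_F\le C\sqrt N,\qquad\|m-m^0\|\le C\gamma,\qquad m\in\cM,\label{eq:p1}\\
\|m-m^{(\nu)}\|\le CN^{-1/2},\qquad|q_\nu-1+m(s_\nu)|=o(\eta),\qquad\|\cG_\nu\cY_\nu\|_F\le C.\label{eq:p2}
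\end{gather}
Furthermore, there is a $2\times2$ matrix $\mathcal K_\nu$ such that
\begin{equation}\label{eq:p3}
\tG_\nu\cY_\nu=\cG_\nu\cY_\nu\mathcal K_\nu^{-1},\qquad\|\mathcal K_\nu^{-1}\|\le C/D_\nu,\qquad\|\tG_\nu-\cG_\nu\|_F\le C/D_\nu .
\end{equation}
\end{proposition}

\begin{proof}
We work on the event that the preceding lemmas hold and that (E5) holds for the identity and for the blocks of $\cG_\nu$, for all $\nu$, $w\in\mathcal B$ and $t\in[\eta,1]$. Uniformity follows from a net of polynomial size, because $\cG_\nu$ is $N$-Lipschitz in $(w,t)$.

Let $\kappa>0$ be a small constant, chosen after $\delta$ and before $\alpha$. Suppose that $\eta\le t\le\kappa$ and $\Lambda(t)\le\kappa^2$. We show that $\Lambda(t)\le C\alpha$.

Take Frobenius norms in \eqref{eq:res} and absorb the term containing $\mathcal E$. This gives
\begin{equation}\label{eq:close}
N^{-1/2}\|\cG-\cG_0\|_F\le C_0(\sqrt\Lambda+\gamma+t).
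\end{equation}
Hence $\|\cG\|_F\le C\sqrt N$. The right side also bounds $\|m-m^0\|$ up to a constant, so $m\in\cM$ if $\kappa$ and $\alpha$ are small.

By \eqref{eq:pert}, $\|\tG_\nu\|_F\le C\sqrt N$ and $\|\cG-\tG_\nu\|_1\le C\sqrt N$. The matrix $\tG_\nu-\cG_\nu$ has rank at most two and norm at most $2/t\le\sqrt N$. Therefore $\|\cG_\nu\|_F\le C\sqrt N$ and $\|m-m^{(\nu)}\|\le C\|\cG-\cG_\nu\|_1/N\le CN^{-1/2}$. Estimate (E5) now gives the other two bounds in \eqref{eq:p2}.

Next put $p_\nu=t\,y_\nu^\top H_\nu y_\nu$. Since $\|L_\nu\|\le C$ and $\|y_\nu\|^2=\theta_\nu+o(1)$, we have $p_\nu\ge ct$. Define
\[
\mathcal K_\nu=I_2-\cY_\nu^\top\cG_\nu\cY_\nu=\begin{pmatrix}q_\nu&-p_\nu\\p_\nu&\bar q_\nu\end{pmatrix},\qquad\text{so that}\qquad\mathcal K_\nu^*\mathcal K_\nu=(|q_\nu|^2+p_\nu^2)I_2 .
\]
By \eqref{eq:p2}, $|q_\nu|+p_\nu\ge cD_\nu$. The Woodbury identity $\tG_\nu=\cG_\nu+\cG_\nu\cY_\nu\mathcal K_\nu^{-1}\cY_\nu^\top\cG_\nu$ and \eqref{eq:sym} give \eqref{eq:p3}. By \eqref{eq:pert},
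\[
\|\cG\cY_\nu\|_F\le2\|\tG_\nu\cY_\nu\|_F\le C/D_\nu .
\]
Summing the squares and using \eqref{eq:crowd}, we obtain $\Lambda(t)\le C\alpha$.

It remains to remove the assumption on $\Lambda$. At $t=\kappa$, the trivial bound $\Lambda\le C\alpha/\kappa^2$ implies it for small $\alpha$. By \eqref{eq:sym}, $\Lambda(t')\le4\Lambda(t)$ for $t'\in[t/2,t]$. If $4C\alpha\le\kappa^2$, the assumption therefore passes from each scale to the next, down to $t=\eta$. There \eqref{eq:close} gives the remaining bound in \eqref{eq:p1}.
\end{proof}

From now on $t=\eta$.

\subsection*{No small singular value without a resonance}

Proposition~\ref{prop:frob} still permits a polylogarithmic number of small singular values. We exclude them with a recursion on the probability that $\|\cG\|_4$ is large.

\begin{proposition}\label{prop:gap}
Let $\alpha$ be small. W.o.p., every $w\in\mathcal W$ with $\min_\nu|1-m(s_\nu)|\ge r$ satisfies $\|\cG\|\le T$.
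\end{proposition}

\begin{proof}
It suffices to treat one $w$. Let $\Omega$ be the event used in Proposition~\ref{prop:frob}. On $\Omega$, multiply \eqref{eq:res} on the left by $\cG^*$ and absorb the term containing $\mathcal E$. This gives
\[
\|\cG\|_4^4=\|\cG^*\cG\|_F^2\le CN+C\sum_\nu\|\cG^*\cG\cY_\nu\|_F^2 .
\]
By \eqref{eq:pert},
\[
\cG^*\cG\cY_\nu=(I+\cG^*\mathcal R_\nu^*)\,\tG_\nu^*\tG_\nu\cY_\nu+\cG^*\cG\,\mathcal R_\nu\tG_\nu\cY_\nu .
\]
Together with \eqref{eq:p2} and \eqref{eq:p3}, this yields
\[
\|\cG^*\cG\cY_\nu\|_F\le\frac C{D_\nu}\Big(\|\cG_\nu^*\cG_\nu\cY_\nu\|_F+\frac1{D_\nu}+\frac{\|\cG\|_4^2}{\sqrt N}\Big).
\]
After squaring and summing, the last term contributes at most $C\alpha\|\cG\|_4^4$ by \eqref{eq:crowd}, and can be absorbed. Define
\[
Z_\nu=N\|\cG_\nu^*\cG_\nu\cY_\nu\|_F^2\,\big/\,\|\cG_\nu\|_4^4 .
\]
Since $x_\nu$ is independent of $A^{(\nu)}$, we have $\EE[Z_\nu\mid A^{(\nu)}]\le s_+$. On $\Omega$ we have shown that
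\begin{equation}\label{eq:four}
\|\cG\|_4^4\le CN+C\sum_\nu D_\nu^{-4}+C\sum_\nu\frac{Z_\nu}{ND_\nu^2}\|\cG_\nu\|_4^4 .
\end{equation}

For $0\le k\le3\log^2N$, define the increasing events
\[
\cF_k=\Big\{\|\cG\|_4\ge T(1-k\log^{-5/2}N),\quad\min_{1\le\mu\le P}|1-m(s_\mu)|\ge r-k\eta\Big\}.
\]
Define $\cF_k^{(\nu)}$ in the same way with $\cG_\nu$ and $m^{(\nu)}$, still taking the minimum over all $P$ signatures. This event depends only on $A^{(\nu)}$. On $\Omega$, equations \eqref{eq:pert}, \eqref{eq:p2} and \eqref{eq:p3} give
\[
\big|\|\cG\|_4-\|\cG_\nu\|_4\big|\le\frac C\lambda\|\cG\|_4+\frac C{D_\nu},\qquad|m(s_\mu)-m^{(\nu)}(s_\mu)|=o(\eta).
\]
On either of the events $\cF_k$ and $\cF_k^{(\nu)}$, we then have $D_\nu\ge r/2$. Also $1/r=T/\lambda^3$ and $1/\lambda=o(\log^{-5/2}N)$. Hence, for every $\nu$,
\begin{equation}\label{eq:nest}
\Omega\cap\cF_k\ \subset\ \Omega\cap\cF_{k+1}^{(\nu)}\ \subset\ \Omega\cap\cF_{k+2}.
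\end{equation}

On $\Omega\cap\cF_k$, the first two terms in \eqref{eq:four} are at most $CN/r^2=CT^4/\lambda^2$, which is negligible compared with $\|\cG\|_4^4$. Moreover $\|\cG_\nu\|_4\le2\|\cG\|_4$. Put $D'_\nu=|1-m^{(\nu)}(s_\nu)|+\eta$. It depends only on $A^{(\nu)}$, and on $\Omega$ it is within a factor two of $D_\nu$. Dividing \eqref{eq:four} by $\|\cG\|_4^4$ gives
\[
\mathbf 1_{\Omega\cap\cF_k}\le C\sum_\nu\frac{Z_\nu\,\mathbf 1_{\cF^{(\nu)}_{k+1}}}{N(D'_\nu)^2}.
\]
Take expectations, conditioning on $A^{(\nu)}$ in term $\nu$ to remove $Z_\nu$. On $\Omega$, bound the remaining sum by \eqref{eq:nest} and \eqref{eq:crowd}. Off $\Omega$, bound it by $N$. The result is
\[
\PP(\Omega\cap\cF_k)\le C\alpha\,\PP(\Omega\cap\cF_{k+2})+CN\,\PP(\Omega^c).
\]
Choose $C\alpha\le1/2$ and iterate $\lfloor\log^2N\rfloor$ times. Then $\PP(\cF_0)$ is smaller than every power of $1/N$. Since $\|\cG\|\le\|\cG\|_4$, the proposition follows.
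\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

By a union bound, w.o.p.\ Lemma~\ref{lem:crowd} and both propositions hold for all networks obtained by deleting at most two memories. We work on this event. Say that $\mu$ \emph{resonates} at $w\in\mathcal W$ if $|1-m(s_\mu)|\le2r$. A \emph{collision} is a triple $(w,\mu,\nu)$, with $\mu\ne\nu$, in which both memories resonate at $w$.

\paragraph{Collisions are rare} In this step we average over the signatures too. The map $m^{(\mu\nu)}$ of the doubly deleted network is independent of $s_\mu$ and $s_\nu$. On our event it belongs to $\cM$ and is within $CN^{-1/2}$ of $m$. A collision thus requires that $|1-m^{(\mu\nu)}(s)|\le3r$ for both $s=s_\mu$ and $s=s_\nu$. By Lemma~\ref{lem:crowd}, this has probability at most $Cr^6$. The expected number of collisions on our event is at most
\[
CN^{3/2}P^2r^6\le CPN^{-1/2}\log^{90}N .
\]
With probability tending to one, there are at most $N^{-1/3}P$ collisions.

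\paragraph{Accepted points resonate} Suppose that no memory resonates at $w$. Proposition~\ref{prop:gap} and \eqref{eq:sym} give $\sigma_{\min}(L)^2+\eta^2\ge\lambda^2\eta^2$, so $w$ is rejected.

If $\mu$ is the only memory that resonates at $w$, then $|1-m^{(\mu)}(s_\nu)|\ge r$ for all $\nu\ne\mu$. Proposition~\ref{prop:gap}, applied to the network without $\mu$, gives
\begin{equation}\label{eq:gapmu}
\|\cG_\mu\|\le T .
\end{equation}

\paragraph{A single resonance yields the right vector} Suppose that only $\mu$ resonates at $w$. Let $v$ be a unit vector with $\|Lv\|\le\eta$, and put $\mathbf v=(v,0)$. Then $\|\cL\mathbf v\|\le2\eta$, and so $\|(\cL_\mu-\cY_\mu\cY_\mu^\top)\mathbf v\|\le3\eta$. By \eqref{eq:gapmu},
\[
\|\mathbf v-\cG_\mu\cY_\mu\cY_\mu^\top\mathbf v\|\le3/\lambda .
\]
Let $\cY^{(\mu)}$ be $\cY$ without the columns $\cY_\mu$. The matrix $M=(\cY^{(\mu)})^\top\cG_\mu$ is independent of $x_\mu$. It satisfies $\|M\|\le C/\eta$ and, by \eqref{eq:sym}, $\|M\|_F^2=N\Lambda^{(\mu)}\le C\alpha N$. Estimate (E5) gives $\|M\cY_\mu\|_F^2\le C\alpha$, w.o.p.\ for all $\mu$ and $w\in\mathcal W$. Consequently
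\[
\sum_{\nu\ne\mu}|y_\nu^\top v|^2\le C\alpha .
\]
Together with \eqref{eq:L} and Lemma~\ref{lem:A}, this shows that $\|(z-A_\mu^\circ)v\|\le C_0\delta+C\gamma$.

By interlacing, all eigenvalues of $A^\circ_\mu$ except the largest are at most $\|B\|\le z_--c_0$. The part of $v$ orthogonal to $u_\mu$ therefore has norm at most $C_0\delta+C\gamma$. The longest real component of $v$ has norm at least $1/2$. Choosing first $\delta$ and then $\alpha$ small puts the candidate within $\eps$ of $\pm u_\mu$.

Step~4 keeps at most one such candidate for each memory. Every other candidate comes from a point with a collision. This proves (i).

\paragraph{Strong memories are found} Let $\theta_\mu\ge\theta_*$. The map $w\mapsto q_\mu(w)$ is continuous from $\mathcal B$ to $\V$. By Proposition~\ref{prop:frob}, it is within $C\gamma$ of $1-m^0(s_\mu)$. For small $\alpha$, Lemma~\ref{lem:free}(b) shows that each coordinate of $q_\mu$ has opposite signs on the corresponding pair of faces. By the Poincar\'e--Miranda theorem, $q_\mu(w_*)=0$ for some $w_*\in\mathcal B$.

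Take $w\in\mathcal W$ within $N^{-1/2}$ of $w_*$. The resolvent identity, \eqref{eq:sym} and \eqref{eq:p2} give
\[
|q_\mu(w)|\le\|\cY_\mu^\top\cG_\mu(w)\|\,|w-w_*|\,\|\cG_\mu(w_*)\cY_\mu\|\le CN^{-1/2}.
\]
So $\mu$ resonates at $w$. Unless $\mu$ takes part in a collision, \eqref{eq:gapmu} holds there. Put $v=G_\mu y_\mu$. Then $y_\mu^\top v=1-q_\mu$, so $\|v\|\ge c$. Since $L_\mu G_\mu=I-\eta^2H'_\mu$,
\[
(L_\mu-y_\mu y_\mu^\top)v=y_\mu q_\mu-\eta^2H_\mu'y_\mu .
\]
Here $\|H'_\mu y_\mu\|\le\|\cG_\mu\|\,\|\cG_\mu\cY_\mu\|_F\le CT$ and $\eta^2T=N^{-1/2}$. By Lemma~\ref{lem:A}, $\sigma_{\min}(L(w))\le CN^{-1/2}<\eta$. Thus $w$ is accepted, and its candidate is within $\eps$ of $\pm u_\mu$. By maximality in Step~4, some entry of the list is within $3\eps$ of $\pm u_\mu$.

It remains to compute the overlap of $u_\mu$, as in~\cite{bgn}. By (E4) and (E5), uniformly in $\mu$ and $z\in[z_-,z_+]$,
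\[
y_\mu^\top Ry_\mu=\theta_\mu g+o(1),\qquad y_\mu^\top R^2y_\mu=\theta_\mu|g'|+o(1).
\]
The top eigenvalue of $A_\mu^\circ$ is the solution of $y_\mu^\top Ry_\mu=1$ in this interval, and $u_\mu\propto Ry_\mu$. In particular $Qu_\mu=u_\mu$. Using $|g'|=g^2/(1-\Delta_\phi g^2)$ at $g=1/\theta_\mu+o(1)$, we obtain
\[
\frac{\langle u_\mu,x_\mu\rangle^2}{\|x_\mu\|^2}=\frac{g^2}{|g'|}+o(1)=1-\frac{\Delta_\phi}{\theta_\mu^2}+o(1).
\]
This proves (ii).\qed

\subsection*{Proof of Corollary~\ref{cor:amp}}

We may choose $\alpha$ in Theorem~\ref{thm:main} so that $\gamma\le\eps$. For either sign of $u_\mu$, the vector $f=f_k(b_\circ^0,\dots,b_\circ^k)$ depends only on $\zeta$ and $x_\mu$. Bernstein's inequality gives $\sum_{\nu\ne\mu}(y_\nu^\top f)^2\le C_0\alpha\|f\|^2$ w.o.p. By Lemma~\ref{lem:A},
\[
\|(A-A_\mu^\circ)f\|\le C_0\gamma\|f\|\le C_k\eps\sqrt N .
\]
Subtract the two recursions \eqref{eq:amp}, and use $\|A\|\le C_0$ and the Lipschitz bounds. Induction on $k$ gives the result.\qed

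\subsection*{Proof of Theorem~\ref{thm:types}}

Choose a smooth, non-decreasing, non-constant $f$ with $f'$ compactly supported in $(\tau,\infty)$. The matrix $F=f[U]$ is observable. Let $\bar f_{ab}$ be the mean of its off-diagonal entries in block $(a,b)$, and let $\bar F=(\bar f_{a(i)a(j)})_{ij}$. Lemma~\ref{lem:kernel} gives $\|F-\bar F\|\le C_0\sqrt N$.

Given the row $\xi_i$, the entries $F_{ji}$, $j\in I_a\setminus\{i\}$, are independent and bounded. The calculation in \eqref{eq:h}, with $\psi$ in place of $\varrho$, shows that their conditional mean is $\bar f_{a,a(i)}+O(N^{-1/2}\log N)$ w.o.p. By Hoeffding's inequality, every column of $F-\bar F$ sums to $O(\sqrt N\log N)$ over each type. For every coordinate vector $e_i$, we thus have
\begin{equation}\label{eq:col}
\|F^2e_i-\bar F^2e_i\|\le\|F-\bar F\|\,\|Fe_i\|+\|\bar F(F-\bar F)e_i\|\le C_0N\log N .
\end{equation}

Put $V_{ab}=N^{-1}\sum_\mu s_{\mu a}s_{\mu b}$. Lindeberg's replacement argument gives $\bar f_{ab}=\Psi(V_{ab})+O(N^{-1/2})$, where $\Psi(V)$ is the mean of $f$ under $\mathcal N(0,\sigma^2+V)$. Since $f'\ge0$ is supported in $(0,\infty)$, we have $\Psi'>0$. The signatures have a density and $P\ge\alpha'N$, so w.o.p., for $a\ne b$,
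\[
V_{aa}-2V_{ab}+V_{bb}=N^{-1}\sum_\mu(s_{\mu a}-s_{\mu b})^2\ge c',
\]
where $c'>0$ denotes a constant depending on $\alpha'$. Rows $a$ and $b$ of $(\bar f_{ab})$ therefore differ by at least $c'$ in some entry.

Let $u=\mathbf 1_{I_a}/|I_a|-\mathbf 1_{I_b}/|I_b|$. For $i\in I_a$ and $j\in I_b$,
\[
\|\bar F^2(e_i-e_j)\|=\|\bar F^2u\|\ge\|\bar Fu\|^2/\|u\|\ge c'N^{3/2}.
\]
The left side vanishes when $i$ and $j$ have the same type. By \eqref{eq:col}, two neurons have the same type exactly when $\|F^2(e_i-e_j)\|\le N^{5/4}$.\qed

\subsection*{Proof of Theorem~\ref{thm:two}}

Add the vectors $-v_k$ to the list and put $\ell=\log(2K)$. Write $o_{k\nu}=\langle v_k,x_\nu\rangle/\sqrt N$ and $\rho_\mu=\EE\max_ko_{k\mu}$. Fix $\mu$ with $\rho_\mu>0$. Let $\langle\cdot\rangle$ denote the average over $k$ with weights proportional to $\exp(b\,o_{k\mu})$, where $b=2\ell/\rho_\mu$. The weights have entropy at most $\ell$, so $\EE\langle o_\mu\rangle\ge\rho_\mu-\ell/b=\rho_\mu/2$.

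For $\nu\ne\mu$, consider the rotation generated by $\dot x_\mu=-x_\nu$, $\dot x_\nu=x_\mu$. It preserves Lebesgue measure and $W$, and hence the list. Write the density of the patterns as $e^{-\mathcal H}$. Then
\[
\dot{\mathcal H}=\sum_ix_{\mu i}x_{\nu i}\big(s_{\nu,a(i)}^{-1}-s_{\mu,a(i)}^{-1}\big),\qquad\EE\dot{\mathcal H}^2\le CN|s_\mu-s_\nu|^2 .
\]
The function $O=\langle o_\nu\rangle$ is smooth along the rotation, and
\[
\dot O=\langle o_\mu\rangle-b\big(\langle o_\nu^2\rangle-\langle o_\nu\rangle^2\big).
\]
Invariance of Lebesgue measure gives $\EE\dot O=\EE[O\dot{\mathcal H}]$. With $n_\nu=\EE\langle o_\nu^2\rangle$, the Cauchy--Schwarz inequality yields
\[
\frac{\rho_\mu}2\le b\,n_\nu+C\sqrt{Nn_\nu}\,|s_\mu-s_\nu|,\qquad\text{and so}\qquad n_\nu\ge\frac{c\,\rho_\mu^2}{\ell+N|s_\mu-s_\nu|^2}.
\]
The last bound also holds for $\nu=\mu$, by Jensen's inequality. On the other hand, $\sum_\nu n_\nu\le\EE\|X\|^2/N\le C$. Hence
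\[
\rho_\mu^2\le\frac C{\Gamma_\mu},\qquad\Gamma_\mu=\sum_\nu\frac1{\ell+N|s_\mu-s_\nu|^2}.
\]

Let $t_1,\dots,t_n$ be the dyadic numbers in $[\sqrt{\ell/N},1]$, so that $n\asymp\log N$. Let $\mathcal N_\mu(t)$ count the signatures within distance $t$ of $s_\mu$, including $s_\mu$ itself. Summing a geometric series gives $\Gamma_\mu\ge c\sum_j\mathcal N_\mu(t_j)/(Nt_j^2)$. Because $d\le2$, the signatures can be divided into $Ct^{-2}$ cells of diameter at most $t$. Hence $\sum_\mu1/\mathcal N_\mu(t)\le Ct^{-2}$. The inequality between the arithmetic and harmonic means now gives
\[
\sum_\mu\frac1{\Gamma_\mu}\le\frac C{n^2}\sum_{j=1}^nNt_j^2\sum_\mu\frac1{\mathcal N_\mu(t_j)}\le\frac{CN}n .
\]
Dividing by $P$ completes the proof.\qed

\end{document}
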